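# One Non-linear Monomial Suffices for Polynomial Constraints over the Rationals

Claude

*Autonomous unpublished manuscript*

**Abstract** Solvers that reduce polynomial constraints to linear arithmetic first isolate the non-linear monomials and then remove them by case analysis over finite domains. We determine how few monomials are needed over the rationals and over the integers. Over the rationals one is enough: every polynomial constraint is equisatisfiable with a single equation stating that a product of powers of affine forms equals 1. Over the integers two are enough, and one of them can be a pure power. Both transformations run in polynomial time when exponents are written in binary. The number two is optimal, as integer satisfiability with one monomial is NP-complete. It follows that domains making linearization complete over the integers can be computed for one monomial but not for two. Together with the recently announced Diophantine definition of $\mathbb Z$ in $\mathbb Q$, our construction also gives a fixed product of linear forms whose set of rational values is undecidable.

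**Keywords** Non-linear arithmetic · linearization · SAT modulo theories · Hilbert's tenth problem · generalized Fermat equations

## 1 Introduction

A successful way of solving polynomial constraints is to hand them to a solver for linear arithmetic. Borralleras, Lucas, Oliveras, Rodríguez-Carbonell and Rubio [3] do this in two steps. The input is first rewritten as a *pure non-linear constraint*

$$L \wedge y_1=M_1\wedge\dots\wedge y_r=M_r,$$

where $L$ is linear and the $M_i$ are monomials. Each equation $y_i=M_i$ is then replaced by a case analysis on the values of its variables.

The second step needs finite domains. If the input does not supply them they must be guessed, and solutions may be lost. This is unavoidable in general, since Hilbert's tenth problem is undecidable over the integers [12] and, according to recent preprints, over the rationals [2,13]. However, the constraints behind these results contain many monomials. One may hope that the method can be made complete when $r$ is small, and at the very least when $r=1$.

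In this paper we show that the hope is justified over the integers exactly up to $r=1$, and that over the rationals the case $r=1$ already contains the whole problem.

The idea is that one product can carry many independent conditions, one for each prime. Consider

$$T_p(X,Y)=(X-1)(X+1)(Y-X)(Y+X)\,X^{p-2}(Y-1)^{p-2}.$$

For a prime $p\ge5$ and rational $X\notin\{-1,0,1\}$ and $Y$, this turns out to be a non-zero $p$-th power exactly when $Y=X^2$. Hence, if $x_1,x_3\notin\{-1,0,1\}$, the equation

$$z^{35}\cdot T_5(x_1,x_2)^7\cdot T_7(x_3,x_4)^5=1$$

has a rational solution $z$ exactly when $x_2=x_1^2$ and $x_4=x_3^2$. The first equality is seen by discarding fifth powers, and the second by discarding seventh powers. Once its linear factors are given names, the left hand side is a single monomial.

More precisely, we prove that:

- over $\mathbb Q$, every polynomial constraint can be encoded with one monomial and linear equations (Theorem 1);
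- over $\mathbb Z$, it can be encoded with two monomials, one of them a pure power, and linear equations (Theorem 2);
- over $\mathbb Z$, satisfiability with one monomial is NP-complete, and bounds of polynomial bit length on the variables of the monomial preserve it (Theorem 3); and
- over $\mathbb R$, one monomial cannot encode even the two equations above (Theorem 4).

Thus a single monomial is of limited power over $\mathbb Z$ and over $\mathbb R$, but universal over $\mathbb Q$. These four theorems use only published results. The preprints on Hilbert's tenth problem are needed only to deduce undecidability over $\mathbb Q$.

Section 2 fixes the terminology and prepares the input. Section 3 contains the main construction, and Section 4 the limitations of one monomial. Section 5 draws the consequences for decidability and for the choice of domains. Related work is discussed in Section 6, and Section 7 concludes.

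## 2 Pure Non-linear Constraints and Square Systems

A *polynomial constraint* is a boolean combination of atoms $P\ge0$, $P>0$ and $P=0$. Here $P$ is built from variables and integers by addition, subtraction, multiplication and powers with positive integer exponents. All numbers, including exponents, are written in binary. A *monomial* is a product $v_1^{e_1}\cdots v_m^{e_m}$ of distinct variables with positive exponents.

**Definition 1 (Pure constraint [3])** A *pure constraint with $r$ monomials* is a formula $L\wedge\bigwedge_{i=1}^r y_i=M_i$, where $L$ is a boolean combination of linear atoms, the $y_i$ are variables and the $M_i$ are non-linear monomials.

Our transformations preserve somewhat more than satisfiability.

**Definition 2 (Encoding)** Let $R$ be $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. A constraint $C'(\bar x,\bar u)$ *encodes* $C(\bar x)$ over $R$ if the solutions of $C$ in $R$ are exactly the restrictions to $\bar x$ of the solutions of $C'$ in $R$.

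**Definition 3 (Split polynomial)** An *affine form* is a polynomial of degree at most one with integer coefficients. A *split polynomial* is a product $\ell_1^{e_1}\cdots\ell_m^{e_m}$ of positive powers of affine forms, given by the list of its factors and exponents.

*Example 1* If $F=\ell_1^{e_1}\cdots\ell_m^{e_m}$ is split, then $z^N F=1$ is encoded by the pure constraint with one monomial

$$\bigwedge_i v_i=\ell_i\ \wedge\ y=1\ \wedge\ y=z^Nv_1^{e_1}\cdots v_m^{e_m}.$$

Similarly, $F=w^N$ is encoded by linear equations and the two monomials $v_1^{e_1}\cdots v_m^{e_m}$ and $w^N$.

We first reduce the input to squarings. This is standard (see e.g. [12]), apart from two side conditions that will keep the factors of $T_p$ away from zero.

**Lemma 1** *Let $R$ be $\mathbb Z$ or $\mathbb Q$. Given a polynomial constraint $C$, one can compute in polynomial time affine forms $X_j,Y_j$ $(1\le j\le k)$ such that the* square system $\bigwedge_j Y_j=X_j^2$ *encodes $C$ over $R$ and:*

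1. *every solution of $C$ in $R$ extends to a solution of the system in $R$ with $X_j\ge2$ for all $j$;*
2. *at every integer point, $X_j\equiv2$ and $Y_j\equiv0 \pmod 4$ for all $j$.*

*Proof* Push negations to the atoms and remove them using the order. Replace $P>0$ by $P-1\ge0$ if $R=\mathbb Z$, and by $P\ge0\wedge Pu-1=0$ if $R=\mathbb Q$. Replace $P\ge0$ by $P-u_1^2-u_2^2-u_3^2-u_4^2=0$, which is correct in both rings by Lagrange's theorem. All added variables are fresh. Next replace $P=0\wedge P'=0$ by $P^2+P'^2=0$, and $P=0\vee P'=0$ by $PP'=0$.

Now name every subexpression by a fresh variable, computing powers by repeated squaring. This leaves linear equations and equations $c=ab$. Write the former as $t=0^2$, and replace the latter by $u=(a-b)^2\wedge u+4c=(a+b)^2$. We have encoded $C$ by a conjunction of equations $t=s^2$ with $s,t$ affine forms.

Replace each of these, using fresh variables $h,u,u'$, by

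$$u=h^2\ \wedge\ u'=(h+s)^2\ \wedge\ 2t+2u-u'=(h-s)^2 .$$

Given the first two equations, the third is equivalent to $t=s^2$, whatever the value of $h$. By choosing $h\ge|s|$, we extend every solution of $C$ to one in which all squared forms are non-negative.

Finally, for each resulting equation $t=s^2$ put $X=4s+2$ and $Y=16t+16s+4$. Then $Y-X^2=16(t-s^2)$, and both side conditions hold. □

## 3 From Square Systems to a Single Monomial

### 3.1 One Square

We use two results on variants of Fermat's equation. Let $p\ge5$ be a prime.

- (Ribet [14, Theorem 3]) If $2\le\alpha<p$, then $a^p+2^\alpha b^p+c^p=0$ has no solution in non-zero integers.
- (Darmon and Merel [4]) If $a^p+b^p=2c^p$ with $a,b,c$ non-zero coprime integers, then $a=b=c$.

The next lemma is a well-known kind of consequence of these results. We include its derivation.

**Lemma 2** *Let $p\ge5$ be a prime. If $\mu,\nu\in\mathbb Q$ satisfy $\mu^2+\nu^p=1$ and $\nu\ne0$, then $\mu=0$.*

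*Proof* Write $(1+\mu)/2=A/C$ in lowest terms and put $B=C-A$. Then

$$\mu=\frac{A-B}{C},\qquad \nu^p=\frac{4AB}{C^2}.$$

The integers $A,B,C$ are non-zero and pairwise coprime, and exactly one of them is even. Every prime occurs in $4AB/C^2$ with an exponent divisible by $p$. As $p$ is odd, the odd parts of $A$, $B$ and $C$, signs included, are $p$-th powers of integers.

If $A$ is even, the exponent of $2$ in $A$ is congruent to $-2$ modulo $p$. Then $A=2^{p-2}b^p$, $B=a^p$ and $C=c^p$, so $a^p+2^{p-2}b^p+(-c)^p=0$. This contradicts Ribet's theorem. By symmetry $B$ is not even either.

Hence $C$ is even, and the exponent $e$ of $2$ in $C$ satisfies $2-2e\equiv0\pmod p$. So $A=a^p$, $B=b^p$ and $C=2c^p$. The theorem of Darmon and Merel gives $A=B$, that is, $\mu=0$. □

To apply the lemma we need a rational function $\mu$ that vanishes on the parabola and for which $1-\mu^2$ is a quotient of split polynomials. Put

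$$G(X,Y)=(X-1)(X+1)(Y-X)(Y+X),\qquad H(X,Y)=X(Y-1),$$

so that $T_p=G\cdot H^{p-2}$. Since $G=X^2Y^2-X^4-Y^2+X^2$ and $H^2=X^2Y^2-2X^2Y+X^2$, we have

$$H^2-G=(Y-X^2)^2. \tag{1}$$

**Lemma 3** *Let $p\ge5$ be a prime and $X,Y\in\mathbb Q$. The following statements hold:*

- Soundness: *If $T_p(X,Y)$ is the $p$-th power of a non-zero rational, then $Y=X^2$.*
- Completeness: *If $Y=X^2$ and $X\notin\{-1,0,1\}$, then $T_p(X,Y)=H(X,Y)^p\ne0$.*

*Proof* For soundness, let $GH^{p-2}=w^p\neq0$. Then $H\ne0$ and $G/H^2=(w/H)^p$. Dividing (1) by $H^2$ gives

$$\Big(\frac{Y-X^2}{H}\Big)^2+\Big(\frac wH\Big)^p=1,$$

and Lemma 2 yields $Y=X^2$. For completeness, (1) gives $G=H^2$, and $H=X(X^2-1)\ne0$. □

*Example 2* We have $T_5(2,4)=36\cdot6^3=6^5$. On the other hand, $T_5(2,8)=180\cdot14^3=2^5\cdot3^2\cdot5\cdot7^3$ is not a fifth power.

### 3.2 Many Squares

Each equation of a square system now receives a prime of its own.

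**Definition 4 (Packing)** Given a square system $\bigwedge_{j=1}^kY_j=X_j^2$, let $p_1,\dots,p_k$ be the first $k$ primes greater than $3$. The *packing* of the system is the pair $(F,N)$, where

$$N=p_1\cdots p_k,\qquad F=\prod_{j=1}^kT_{p_j}(X_j,Y_j)^{N/p_j}.$$

The polynomial $F$ is split, with $6k$ affine factors and exponents at most $N$. Since $N$ has $O(k\log (k+1))$ bits, the packing can be computed in polynomial time.

**Lemma 4** *Let $(F,N)$ be the packing of a square system. At every rational point the following statements hold:*

- Soundness: *If $F$ is the $N$-th power of a non-zero rational, then $Y_j=X_j^2$ for all $j$.*
- Completeness: *If $Y_j=X_j^2$ and $X_j\notin\{-1,0,1\}$ for all $j$, then $F=W^N$, where $W=\prod_jH(X_j,Y_j)\neq0$.*

*Proof* Write $F_j=T_{p_j}(X_j,Y_j)$. For soundness, let $F=w^N\ne0$, so that no $F_j$ vanishes, and fix $j$. The prime $p_j$ divides $N$, and it divides $N/p_i$ for all $i\ne j$. Therefore

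$$F_j^{N/p_j}=w^N\prod_{i\ne j}F_i^{-N/p_i}=\gamma^{p_j}$$

for some non-zero rational $\gamma$. Choose integers $a,b$ with $aN/p_j+bp_j=1$. Then $F_j=(\gamma^aF_j^{\,b})^{p_j}$, and Lemma 3 gives $Y_j=X_j^2$.

For completeness, Lemma 3 gives $F_j^{N/p_j}=H(X_j,Y_j)^N\ne0$ for all $j$. □

### 3.3 Rationals and Integers

We can now prove the main result.

**Theorem 1** *Given a polynomial constraint $C$, one can compute in polynomial time a split polynomial $F$ and an odd number $N$, with all exponents in binary, such that*

$$z^N\cdot F=1$$

*encodes $C$ over $\mathbb Q$, where $z$ is a fresh variable. In particular, $C$ is encoded over $\mathbb Q$ by a pure constraint with one monomial whose linear part is a conjunction of equations.*

*Proof* Let $(F,N)$ be the packing of the system given by Lemma 1 for $R=\mathbb Q$. If $z^NF=1$, then $F=(1/z)^N\ne0$. By Lemma 4 the system holds, and hence so does $C$.

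Conversely, extend a solution of $C$ as in item 1 of Lemma 1. By Lemma 4 we have $F=W^N\ne0$, and we take $z=1/W$. The last claim follows from Example 1. □

Over the integers we cannot invert $W$, and this costs a second monomial.

**Theorem 2** *Given a polynomial constraint $C$, one can compute in polynomial time a split polynomial $F$ that vanishes at no integer point and an odd number $N$, with all exponents in binary, such that*

$$F=w^N$$

*encodes $C$ over $\mathbb Z$, where $w$ is a fresh variable. In particular, $C$ is encoded over $\mathbb Z$ by a pure constraint with two monomials whose linear part is a conjunction of equations.*

*Proof* Let $(F,N)$ be the packing of the system given by Lemma 1 for $R=\mathbb Z$. By item 2 of that lemma, at an integer point the factors $X_j\pm1$ and $Y_j-1$ are odd, while $X_j$ and $Y_j\pm X_j$ are congruent to $2$ modulo $4$. So $F\ne0$, and by Lemma 4 the equation $F=w^N$ implies the system and hence $C$.

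Conversely, extend a solution of $C$ as in item 1 of Lemma 1 and take $w=W$, which is an integer. □

## 4 When One Monomial Is Not Enough

### 4.1 Integer Domains

We need the following standard decomposition ([6]; see also [15, proof of Theorem 17.1]). Let $A\bar x\le\bar c$ be a system in $n$ variables whose entries are integers of absolute value at most $a$, where $a\ge1$. Put $\beta=(n+1)(n+1)!\,a^{n+1}$. Then every integer solution can be written as

$$g+\textstyle\sum_j\lambda_jr_j \tag{2}$$

with at most $n$ terms in the sum. Here $\lambda_j\in\mathbb N$, $g$ is an integer solution, the $r_j$ are integer vectors with $Ar_j\le0$, and all entries of $g$ and of the $r_j$ have absolute value at most $\beta$.

**Theorem 3** *There is a polynomial $f$ with the following property. Let $C$ be $L\wedge y=v_1^{e_1}\cdots v_m^{e_m}$, and let $s$ be its size, not counting the exponents. If $C$ has an integer solution, then it has one with $|v_i|\le2^{f(s)}$ for all $i$. Moreover, integer satisfiability of such constraints is NP-complete, even with exponents in binary.*

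*Proof* Let $M$ be the monomial. By adding a copy of $y$ we may assume that $y$ does not occur in $M$. Call a number or vector *small* if its bit length is polynomial in $s$.

Let $\sigma$ be a solution. Record the sign that $\sigma$ gives to $y$, to each $v_i$ and to the linear expression in each atom of $L$. Over the integers these sign conditions form a system $A\bar x\le\bar c$ of size polynomial in $s$, which implies $L$.

If some $\sigma(v_i)$ is $0$, the system contains $v_i=0$ and $y=0$. It then implies $C$, and the vector $g$ of (2) is a small solution. Otherwise, after changing the signs of some variables, the system contains $y\ge1$ and $v_i\ge1$ for all $i$, and the non-linear equation is still $y=M$.

Write $\sigma$ as in (2). The coordinates $r_j(y)$ and $r_j(v_i)$ are non-negative. Call $r_j$ *vertical* if $r_j(v_i)=0$ for all $i$. For any $\tau=g+\sum_j\lambda'_jr_j$ with $\lambda'_j\in\mathbb N$, put

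$$h(\tau)=\max_i\tau(v_i),\qquad \rho(\tau)=\frac{\tau(M)}{h(\tau)}=\min_i\tau(M/v_i).$$

Each non-vertical vector adds at least $1$ to $\sum_iv_i$ and at most $\beta$ to $y$. Hence

$$\tau(y)\le\beta+m\beta\,h(\tau)+\sum_{r_j\text{ vertical}}\lambda'_j\,r_j(y). \tag{3}$$

Let $K=\beta(1+m+n\beta)$, which is small. We distinguish two cases.

*Case $\rho(\sigma)\le K$.* Say $\sigma(v_1)=h(\sigma)$. Then $\sigma(M/v_1)\le K$, so every variable occurring in $M/v_1$ has value at most $K$. Add to the system the equations fixing these values, together with $y=\rho(\sigma)\,v_1$. The new system is linear, has size polynomial in $s$, is satisfied by $\sigma$ and implies $C$. By (2) it has a small solution.

*Case $\rho(\sigma)>K$.* Then $\sigma(y)>K\,h(\sigma)$. By (3), some vertical vector $r$ among the $r_j$ has $q:=r(y)\geq1$, and of course $q\le\beta$. Define $\tau$ by choosing each $\lambda'_j\equiv\lambda_j\pmod q$ as follows:

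- if $r_j$ is vertical, take $0\le\lambda'_j<q$;
- if $r_j$ is not vertical and $\lambda_j\le K$, take $\lambda'_j=\lambda_j$;
- otherwise, take $K\le\lambda'_j<K+q$.

Then $\tau$ is a small solution of the system, and (3) gives $\tau(y)\le K\,h(\tau)$.

For each $i$, either $\tau(v_i)=\sigma(v_i)$ or $\tau(v_i)\ge K$. So each monomial $M/v_i$ either keeps the value it has under $\sigma$ or has value at least $K$ under $\tau$. Thus $\rho(\tau)\ge K$. Since moreover $\tau\equiv\sigma\pmod q$, we obtain

$$\tau(M)\ge\tau(y),\qquad\tau(M)\equiv\tau(y)\pmod q. \tag{4}$$

Now add $(\tau(M)-\tau(y))/q$ copies of $r$ to $\tau$. This preserves the system and the values of the $v_i$, and makes $y=M$ true. The first claim follows.

For membership in NP, guess the sign conditions and check that they make $L$ true. Then guess either a small solution of $C$, or small vectors $\tau,r$ such that $A\tau\le\bar c$, $Ar\le0$, $r$ is vertical, $q=r(y)\ge1$ and (4) holds. The congruence is checked by modular exponentiation. The value of $M$ is compared with that of $y$ by repeated squaring, stopping as soon as the latter is exceeded. NP-hardness holds already for $L$ alone. □

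### 4.2 Real Domains

The next result shows that no transformation that is also valid over the reals can give Theorem 1.

**Theorem 4** *No pure constraint with one monomial encodes $x_2=x_1^2\wedge x_4=x_3^2$ over $\mathbb R$.*

*Proof* The solutions form a closed smooth surface $\Sigma\subseteq\mathbb R^4$. It contains no line segment, and meets every hyperplane in dimension at most one. Suppose that $L\wedge y=M$, with $M=v_1^{e_1}\cdots v_m^{e_m}$, is an encoding, and let $\pi$ be the projection onto $x_1,\dots,x_4$.

The solution set of $L$ is a finite union of relatively open convex polyhedra on each of which $y$ and all the $v_i$ have constant sign. For one of these polyhedra $P$, the semialgebraic set $Z\subseteq P$ where $y=M$ holds satisfies $\dim\pi(Z)=2$. Then $\pi(P)$ lies in no hyperplane, so $\pi$ maps the affine hull of $P$ onto $\mathbb R^4$. Hence $E=P\cap\pi^{-1}(\Sigma)$ is a closed submanifold of $P$ of codimension two, and $P\setminus E$ is connected and dense in $P$. Note that $Z\subseteq E$.

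If $y$ or some $v_i$ vanished on $P$ then, as $Z\neq\emptyset$ and signs are constant, both $y$ and $M$ would vanish on $P$. This would give $Z=P$, which is impossible. Therefore

$$\varphi=\sum_ie_i\log|v_i|-\log|y|$$

is smooth on $P$. Its zero set is $Z$, because $y$ and $M$ have the same sign on $P$. Having no zero on $P\setminus E$, the function $\varphi$ has constant sign there. By density, every point of $Z$ is an extremum of $\varphi$ on $P$, and thus a critical point.

Take $a,b\in Z$ with the same $y$-coordinate. Along the segment from $a$ to $b$, the function $\varphi$ is concave and has derivative zero at both ends, so it is constant. The segment therefore lies in $Z$, and its projection lies in $\Sigma$. This forces $\pi(a)=\pi(b)$. Hence $\pi(Z)$ is the image of a semialgebraic function of the single variable $y$, which contradicts $\dim\pi(Z)=2$. □

## 5 Undecidability and the Choice of Domains

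Fix a recursively enumerable, undecidable set $S$ of prime numbers. By the Davis–Putnam–Robinson–Matiyasevich theorem [12], there is a polynomial equation $C_S$ such that $S$ is the set of values of $x_1$ in its integer solutions.

**Corollary 1** *There are a fixed split polynomial $F(x_1,\dots,x_n)$ and a fixed $N$ for which it is undecidable, given an integer $b$, whether $F(b,x_2,\dots,x_n)$ is an $N$-th power for some integers $x_2,\dots,x_n$. Hence integer satisfiability of pure constraints with two monomials is undecidable. Moreover, $C_S$ cannot be encoded over $\mathbb Z$ with one monomial.*

*Proof* For the first two claims, apply Theorem 2 to $C_S$. If $C_S$ had an encoding with one monomial, we could add $x_1=b$ to its linear part and decide whether $b\in S$ by Theorem 3. □

In [3, Section 3.2], rational variables with a fixed denominator are found to behave much better in practice than those whose denominator is unknown. With one monomial, this distinction separates the decidable from the undecidable.

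**Corollary 2** *Satisfiability of pure constraints with one monomial is decidable if each variable ranges over the fractions with a given denominator. It is undecidable if one variable ranges over $\mathbb Q$ and all the others over $\mathbb Z$.*

*Proof* In the first case, passing to the numerators turns $y=M$ into $c\,y'=c'M'$ for integers $c,c'$ and a monomial $M'$. After naming $M'$, Theorem 3 applies.

For the second, take $F$ and $N$ from Theorem 2. At an integer point $F$ is a non-zero integer, so it is the $N$-th power of an integer exactly when $z^NF=1$ for some $z\in\mathbb Q$. The claim follows from Example 1 and Corollary 1. □

When all variables are rational, Theorem 1 reduces Hilbert's tenth problem over $\mathbb Q$ to the case of one monomial. That problem is shown to be undecidable in the preprint [13]. A stronger statement is the main theorem of a preprint of Bhargava and Burungale [2]:

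(D) *There is a finite system of polynomial equations over $\mathbb Q$ whose set of rational solutions has $\mathbb Z$ as its projection on the first coordinate.*

With it, the entire left hand side of our equation can be fixed.

**Corollary 3** *Assuming (D), there is a fixed product $\Phi$ of homogeneous linear forms with integer coefficients for which it is undecidable, given a positive integer $a$, whether $\Phi=a$ has a rational solution.*

*Proof* Use (D) to force all variables of $C_S$ to be integers, and let $F(\bar x)$ and $N$ be obtained from the result by Theorem 1. We claim that a prime $b$ belongs to $S$ if and only if

$$x_1^N\,F(\bar x)^2=b^Nw^{2N} \tag{5}$$

has a rational solution with $w\ne0$.

If $b\in S$, there is a point with $x_1=b$ and $F=w^N\ne0$, and it solves (5). Conversely, (5) shows that $F^2$ is a non-zero $N$-th power and that $(x_1/b)^N$ is a square. As $N$ is odd, $F$ is a non-zero $N$-th power and $x_1/b$ is a square. The former gives $x_1\in S$. Since $x_1$ and $b$ are then both primes, the latter gives $x_1=b$.

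Let $d$ be the number of affine factors of $x_1^NF^2$, counted with multiplicity, and choose $e\ge1$ such that $2N$ divides $d+e$. Obtain $\Phi$ by replacing the constant term $c$ of each factor by $cx_0$, and multiplying the product by $x_0^ez^{2N}$. Then $\Phi$ vanishes if $x_0z=0$. Otherwise it equals $z^{2N}x_0^{d+e}$ times the value of $x_1^NF^2$ at $\bar x/x_0$. Hence $\Phi=b^N$ has a rational solution exactly when (5) has one with $w\neq0$. □

Finally we return to linearization. A *domain selector* for a class of pure constraints is an algorithm that assigns finite domains to enough variables for the rules of [3] to remove all monomials, in such a way that satisfiable constraints remain satisfiable.

**Corollary 4** *Over $\mathbb Z$ there is a domain selector for constraints with one monomial, but none for constraints with two. Over $\mathbb Q$, given the undecidability result of [13] or (D), there is none even for constraints with one monomial.*

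*Proof* Theorem 3 provides the selector. Conversely, a selector followed by linearization and a decision procedure for linear arithmetic decides satisfiability. Over $\mathbb Z$ this is excluded for two monomials by Corollary 1. Over $\mathbb Q$ it would solve Hilbert's tenth problem, by Theorem 1. □

In the positive case, the rules for large domains produce a number of clauses polynomial in the size of the constraint and the degree of its monomial [3, Lemma 10].

## 6 Comparison with Existing Results

The transformation in [3, Lemma 1] introduces one equation for each non-linear monomial of the normalized input. Universal Diophantine equations [10] show that some constant number of monomials already gives undecidability over $\mathbb Z$, and with (D) the same follows over $\mathbb Q$. Work in that direction mostly minimizes the degree, the number of operations or the number of unknowns; see [16] for the rationals. To our knowledge, it was not known that one monomial is universal over $\mathbb Q$, nor that the equation $F=w^N$ with $F$ split is universal over $\mathbb Z$.

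Known decidable classes restrict non-linearity in other ways. They include a single quadratic equation [8], and linear integer arithmetic with multiplication by one distinguished variable, whose existential fragment is NP-complete [11]. Theorem 3 allows any degree and any number of variables in the monomial. Equations with three monomials and no linear side constraints are studied in [7].

The closest work on the number-theoretic side concerns perfect powers among products of consecutive terms, following Erdős and Selfridge [5]. Győry [9] applied the theorems of Ribet and of Darmon and Merel to such products, and Bennett and Siksek [1] treated rational points. Lemma 2 is an argument of that type. Identity (1) reflects the classical fact that $X^2$ is the harmonic conjugate of $1$ with respect to $\pm X$, as in von Staudt's geometric treatment of arithmetic. What we add is the use of these ingredients as a test for squaring, and the packing of arbitrarily many tests into one product.

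## 7 Conclusions

The least number of monomials that suffices to encode all polynomial constraints is one over the rationals and two over the integers. Over the integers this determines exactly how many monomials linearization by case analysis can handle completely. Over the rationals, a complete method for one monomial would be a complete method for all constraints.

Our construction has large degree, and the exponent $N$ needs a new prime factor for every equation. We do not know whether a prime exponent is enough, and in particular whether one can decide if a product of affine forms takes a non-zero square value. It would also be interesting to settle the case of one monomial over $\mathbb Z[1/D]$, where the denominators are arbitrary powers of a fixed $D$.

## References

1. M. A. Bennett and S. Siksek. Rational Points on Erdős–Selfridge Superelliptic Curves. *Compositio Mathematica*, 152(11):2249-2254, 2016.
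2. M. Bhargava and A. Burungale. A Diophantine Definition of $\mathbb Z$ in $\mathbb Q$. Preprint, arXiv:2611.16130, 2026.
3. C. Borralleras, S. Lucas, A. Oliveras, E. Rodríguez-Carbonell and A. Rubio. SAT Modulo Linear Arithmetic for Solving Polynomial Constraints. *Journal of Automated Reasoning*, 48(1):107-131, 2012.
4. H. Darmon and L. Merel. Winding Quotients and Some Variants of Fermat's Last Theorem. *Journal für die reine und angewandte Mathematik*, 490:81-100, 1997.
5. P. Erdős and J. L. Selfridge. The Product of Consecutive Integers Is Never a Power. *Illinois Journal of Mathematics*, 19:292-301, 1975.
6. J. von zur Gathen and M. Sieveking. A Bound on Solutions of Linear Integer Equalities and Inequalities. *Proceedings of the American Mathematical Society*, 72:155-158, 1978.
7. B. Grechuk, T. Grechuk and A. Wilcox. Diophantine Equations with Three Monomials. arXiv:2307.02513, 2023.
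8. F. Grunewald and D. Segal. How to Solve a Quadratic Equation in Integers. *Mathematical Proceedings of the Cambridge Philosophical Society*, 89:1-5, 1981.
9. K. Győry. On the Diophantine Equation $n(n+1)\cdots(n+k-1)=bx^l$. *Acta Arithmetica*, 83:87-92, 1998.
10. J. P. Jones. Universal Diophantine Equation. *Journal of Symbolic Logic*, 47(3):549-571, 1982.
11. A. Mansutti and M. R. Starchak. One-Parametric Presburger Arithmetic Has Quantifier Elimination. In *Proceedings of MFCS'25*, LIPIcs, article 58, 2025.
12. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
13. OpenAI. Hilbert's Tenth Problem over the Rational Numbers. Preprint, `github.com/openai/math`, 2026.
14. K. A. Ribet. On the Equation $a^p+2^\alpha b^p+c^p=0$. *Acta Arithmetica*, 79(1):7-16, 1997.
15. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
16. Z.-W. Sun. 27 Unknowns for Hilbert's Tenth Problem over the Rationals. Preprint, arXiv:2610.20691, 2026.
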